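# Query identifiability with proxies: A correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem behind DeCaFlow (Almodóvar et al., 2025). It asserts that two causal models with the same graph and observational distribution agree on an interventional query whenever two proxies are complete. The theorem cannot be proved at its printed strength, because it is false: we give two smooth models that meet all of its hypotheses and have treatment effects of opposite sign. We then prove a corrected theorem with two displayed identities and no operator theory. The corrected theorem covers every case in which the original argument is valid, as well as Gaussian models in which that argument fails.

## 1 Proxy variables and query identifiability

A causal generative model is fitted to observations and then asked about interventions. Under hidden confounding, its latent variable need not resemble the true confounder, so a perfect fit does not by itself make its answers correct. Almodóvar et al. [1] base their guarantees for proxy adjustment on the proposition *Query identifiability* (App. A.2 of their paper, stated informally in §4.1). We call it the *printed claim*.

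Their proof starts by solving an integral equation, on the grounds that completeness makes a certain compact operator surjective. However, completeness only gives a dense range, and a compact operator cannot map onto an infinite-dimensional Hilbert space.

In this work, we show that **i)** the gap cannot be closed, since the printed claim has a counterexample; and **ii)** a weaker form of the missing existence statement yields the conclusion in a few lines. The second result allows the same graphs, blocking variables and covariates as the printed claim.

### 1.1 Related works

**Bridge functions.** The idea behind our positive result is due to Miao et al. [2]: match the outcome with a function of one proxy, and use completeness of the other proxy to carry the match over to the confounder. Wang and Blei [3] and then [1] apply it to fitted latent-variable models. Kallus et al. [4] write bridges as moment conditions on a residual, which is the form closest to ours. Cui et al. [5] give an alternative route through a bridge for the treatment. Bridges for bounded functions of the outcome also appear in earlier work, for instance for indicators in [6].

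**Existence of bridges.** Proposition 1 of [2], whose argument [1] follows, assumes a summability condition of Picard type that the printed claim omits. The role of this condition in solving the equation is well known [4, 7], and Garriga et al. [8] assume solvability at the latent level outright. We know of no earlier example in which the causal effect itself is undetermined although both proxies are complete in both models. To build one, we borrow from Andrews [9] the use of orthonormal series to construct complete distributions.

## 2 Confounded models and their proxies

A confounded structural causal model (SCM) generates observed variables $x_i=f_i(\mathrm{pa}(x_i),u_i,z)$ along an acyclic graph, from independent noises $u_i$ and a hidden confounder $z$. In [1], the variables are continuous, the map $u\mapsto x$ is a $C^1$-diffeomorphism for each $z$, and the graph is faithful in the sense that every edge is an actual direct dependence. Our counterexample has these properties. Our positive results only need joint densities with respect to Lebesgue or counting measures.

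Throughout, $\mathcal M$ and $\tilde{\mathcal M}$ are SCMs with the same graph and the same law of $x$, and tildes mark quantities computed in $\tilde{\mathcal M}$. We fix disjoint groups of observed variables: a treatment $t$, an outcome $y$, proxies $w$ and $n$, blocking variables $b$, and covariates $c$. We write $s=(b,c)$.

**Definition 2.1 (Completeness).** The confounder $z$ is *complete given $n$* at $(t,s)$ if the only $g\in L^2(p(z\mid s))$ with $\mathbb E[g(z)\mid t,s,n]=0$ for almost all $n$ is $g=0$. Completeness *given $w$* at $s$ is defined in the same way with $\mathbb E[g(z)\mid s,w]$.

**Assumptions.** The hypotheses of [1] are listed below. The first three come from the common graph and hold in both models.

- **i)** $w\perp (t,n)\mid s,z$.
- **ii)** $y\perp n\mid t,s,z$.
- **iii)** $(b,z)$ is a valid adjustment set: $p(y\mid \mathrm{do}(t),c)=\iint p(y\mid t,s,z)\,p(b,z\mid c)\,db\,dz$.
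- **iv)** $z$ is complete given $n$ for almost all $(t,s)$.
- **v)** $\tilde z$ is complete given $w$ for almost all $s$.
- **vi)** $\iint \tilde p(\tilde z\mid w,s)\,\tilde p(w\mid \tilde z,s)\,d\tilde z\,dw<\infty$.
- **vii)** $\int \tilde p(y\mid t,s,\tilde z)^2\,\tilde p(\tilde z\mid s)\,d\tilde z<\infty$.

As usual, iii) includes the overlap that makes its right-hand side well defined: $p(t\mid s,z)>0$ for $p(b,z\mid c)$-almost all $(b,z)$. The printed claim is that i)–vii) imply

$$p(y\mid \mathrm{do}(t),c)=\tilde p(y\mid \mathrm{do}(t),c). \tag{1}$$

Equalities between conditional densities are understood almost everywhere.

**Definition 2.2 (Bridged function).** Fix $(t,s)$. A bounded measurable function $\varphi(y)$ is *bridged* if some $h\in L^2(p(w\mid s))\cap L^1(p(w\mid t,s))$ satisfies

$$\tilde{\mathbb E}[\varphi(y)\mid t,s,\tilde z]=\tilde{\mathbb E}[h(w)\mid s,\tilde z]\quad\text{for almost all }\tilde z .$$

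Our correction replaces v)–vii) by one condition. Like them, it concerns only $\tilde{\mathcal M}$.

- **(B)** For almost all $(t,s)$, two probability densities for $y$ that give the same mean to every bridged function are equal.

## 3 Identification of causal queries with proxies

We summarize the results here. Formal statements and complete proofs are in App. A.

### 3.1 Interventional queries

**Proposition 3.1 (Informal).** Assumptions i)–vii) do not imply (1), even when both proxies are complete in both models and all densities are smooth, bounded, and bounded away from zero.

The example (Proposition A.4) uses the standard two-proxy graph with $b=c=\emptyset$. The hypotheses must therefore change.

**Proposition 3.2 (Informal).** Assumptions i)–iv) and (B) imply (1).

The proof (Proposition A.1) follows the single observable residual $\varphi(y)-h(w)$. Its mean given $(t,n)$ is zero in $\tilde{\mathcal M}$, hence also in $\mathcal M$, and completeness turns this into a statement about the true confounder.

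Two displayed identities replace the more than twenty displayed equalities in [1]. The proof uses neither compactness nor a singular value decomposition. Because $\varphi$ is bounded, it also needs no square-integrability of either outcome density.

Nothing that the original argument establishes is lost. That argument needs a square-integrable solution $\tilde h$ of

$$\tilde p(y\mid t,s,\tilde z)=\int \tilde h(y,t,s,w)\,\tilde p(w\mid s,\tilde z)\,dw. \tag{2}$$

Under the printed assumptions, such a solution implies (B) (Lemma A.2). The converse fails in a linear Gaussian model (App. A.2), so the corrected theorem is strictly more general than the printed claim with Picard's condition restored.

The combination with do-calculus carries over.

**Corollary 3.3.** Let $p(x)>0$. Suppose that do-calculus expresses a query through products, ratios and integrals of observational densities and of queries satisfying i)–iv) and (B). Then $\mathcal M$ and $\tilde{\mathcal M}$ agree on that query.

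Taking $\tilde{\mathcal M}$ to be a trained DeCaFlow decoder gives the corrected guarantee for that method.

### 3.2 Counterfactual queries

Averaging a counterfactual distribution over the factual observation returns the interventional distribution. The two models of Proposition 3.1 therefore also disagree on counterfactuals, so complete proxies do not identify these either. We make no positive claim about counterfactual queries.

## 4 Concluding remarks

Completeness of the proxies does not guarantee that a perfectly fitted model has the right interventional distribution. The guarantee holds, by an elementary argument, once the fitted model has bridges for enough bounded functions of the outcome.

**Limitations.** We prove a corrected theorem, since the printed one is false. The proof is much shorter than that of [1]. Its saving over the bridge argument of [2, 4] is more modest, and the underlying idea is theirs. Condition (B) is an assumption on the fitted model, and we do not claim that it is necessary for (1).

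**Future work.** It would be useful to design decoders that satisfy (B) by construction, as the additive model in App. A.2 does.

## A Formal statements and proofs

### A.1 Query identifiability

**Proposition A.1 (Corrected query identifiability).** Let $\mathcal M$ and $\tilde{\mathcal M}$ have the same observational law, and let both satisfy i)–iii). If iv) and (B) hold, then so does (1).

*Proof.* Fix $(t,s)$ outside a null set, and leave the conditioning on $s$ implicit. Let $\varphi$ be bridged by $h$, and put

$$r(z)=\mathbb E[\varphi(y)\mid t,z]-\mathbb E[h(w)\mid z].$$

Its counterpart $\tilde r$ in $\tilde{\mathcal M}$ is zero by Definition 2.2. By i), ii) and the tower property, applied in each model to the common law of $x$,

$$\mathbb E[r(z)\mid t,n]=\mathbb E[\varphi(y)-h(w)\mid t,n]=\tilde{\mathbb E}[\tilde r(\tilde z)\mid t,n]=0. \tag{3}$$

Jensen's inequality gives $r\in L^2(p(z))$, so $r=0$ by iv). Averaging $r=0$ over $p(z)$ and $\tilde r=0$ over $\tilde p(\tilde z)$ yields

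$$\int \mathbb E[\varphi(y)\mid t,z]\,p(z)\,dz=\mathbb E[h(w)]=\int \tilde{\mathbb E}[\varphi(y)\mid t,\tilde z]\,\tilde p(\tilde z)\,d\tilde z. \tag{4}$$

By (B), the density $\int p(y\mid t,s,z)\,p(z\mid s)\,dz$ is then the same in both models. Integrating it against $p(b\mid c)$ and using iii) gives (1). ∎

The definition of completeness in [1] does not name a reference measure. We used $p(z\mid s)$, which is the one appearing in vii). If $p(z\mid t,s)$ is preferred, the proof is unchanged once $h$ is also required to be square-integrable under $p(w\mid t,s)$.

*Proof of Corollary 3.3.* A do-calculus derivation depends only on the graph, so the same expression computes the query in both models. Its observational terms agree by assumption, and its remaining terms agree by Proposition A.1. ∎

### A.2 Relation to the original assumptions

This subsection only compares hypotheses, and Proposition A.1 does not depend on it.

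**Lemma A.2.** Assume i) and vi). If (2) has a measurable solution with $\tilde h(y,t,s,\cdot)\in L^2(p(w\mid s))$ for almost all $(y,t,s)$, then (B) holds.

*Proof.* Fix $(t,s)$, leave $s$ implicit, and let $\|\cdot\|$ be the norm of $L^2(p(w))$. Choose sets $A_m$ of finite measure, increasing to almost all of the outcome space, on which $\|\tilde h(y,t,\cdot)\|\le m$. For a measurable $A\subset A_m$, put $h=\int_A\tilde h(y,t,\cdot)\,dy$. Then $\|h\|<\infty$ by Minkowski's inequality, and integrating (2) over $A$ gives the bridge equation for $\varphi=1_A$. These indicators determine a density.

It remains to check that $h\in L^1(p(w\mid t))$. Put

$$\kappa(\tilde z)^2=\int \frac{\tilde p(w\mid\tilde z)^2}{p(w)}\,dw .$$

The integral in vi) equals $\tilde{\mathbb E}[\kappa^2]$, so $\tilde{\mathbb E}[\kappa\mid t]<\infty$ for almost all $t$. For every such $t$, assumption i) and the Cauchy–Schwarz inequality give $\mathbb E[\,|h(w)|\mid t]\le\|h\|\,\tilde{\mathbb E}[\kappa\mid t]<\infty$. ∎

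Under vi), the operator $Kh=\tilde{\mathbb E}[h(w)\mid s,\tilde z]$ from $L^2(p(w\mid s))$ to $L^2(\tilde p(\tilde z\mid s))$ is Hilbert–Schmidt. It therefore has a singular value decomposition $K\chi_j=\lambda_j\psi_j$, where $\lambda_j>0$, the $\chi_j$ are orthonormal, and the $\psi_j$ form an orthonormal basis of $(\ker K^*)^\perp$. Write $f_y=\tilde p(y\mid t,s,\cdot)$.

**Corollary A.3.** Assumptions i)–vii) imply (1) if Picard's condition $\sum_j\lambda_j^{-2}\langle f_y,\psi_j\rangle^2<\infty$ holds for almost all $(y,t,s)$. In particular, the printed claim is true when $\tilde z$ takes finitely many values.

*Proof.* Assumption v) says that $\ker K^*=0$, and vii) says that $f_y$ is square-integrable. Hence $f_y=\sum_j\langle f_y,\psi_j\rangle\psi_j$, and $\tilde h=\sum_j\lambda_j^{-1}\langle f_y,\psi_j\rangle\chi_j$ is a square-integrable solution of (2). Now apply Lemma A.2 and Proposition A.1. If $\tilde z$ takes finitely many values, the sum in Picard's condition is finite. ∎

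**Gaussian example.** Let $\tilde z$ and the noises be independent standard Gaussians, and let

$$n=\tilde z+u_n,\qquad t=\tilde z+n+u_t,\qquad w=\tilde z+u_w,\qquad y=t+\tilde z+u_y .$$

Every bounded $\varphi$ is bridged by $h(w)=\varphi(t+w)$, so (B) holds. With $a=y-t$, equation (2) reads

$$\int \tilde h(w)\,e^{-w^2/2}e^{w\tilde z}\,dw=e^{-a^2/2}e^{a\tilde z}.$$

By uniqueness of Laplace transforms, the measure $\tilde h(w)e^{-w^2/2}dw$ would have to be a point mass. Thus (2) has no square-integrable solution.

### A.3 A counterexample to the printed claim

**Proposition A.4 (Non-identifiability).** Consider the graph with edges

$$z\to n,\quad z\to t,\quad z\to w,\quad z\to y,\quad n\to t,\quad t\to y,\quad w\to y,$$

and let $b=c=\emptyset$. There are two SCMs $\mathcal M_\sigma$, $\sigma=\pm1$, with all variables in $(0,1)$, such that:

1. both induce this graph and have smooth diffeomorphic equations given $z$;
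2. they have the same observational law;
3. each of them satisfies all of i)–vii);
4. $p_\sigma(y\mid\mathrm{do}(t))=1-\frac{\sigma}{100}\cos(\pi t)\cos(\pi y)$.

*Proof.* Let $\theta=1/10$, and let $e_k(\xi)=\sqrt2\cos(k\pi\xi)$ for $k\ge1$. Together with the constant $1$, these functions form an orthonormal basis of $L^2(0,1)$. Put

$$v_0=e_1(t),\qquad v_k=e_k(n),\qquad a_k=v_{k-1}-\theta^2v_k\qquad(k\ge1).$$

The construction rests on the telescoping identity

$$\sum_{k\ge1}\theta^{2k}a_k=\theta^2v_0. \tag{5}$$

Let $S$ be the set of odd positive integers if $\sigma=1$, and of even positive integers if $\sigma=-1$. Set

$$(\alpha_k,\beta_k)=\begin{cases}(\theta^k,\theta^{2k}),&k\in S,\\ (\theta^{2k},\theta^k),&k\notin S,\end{cases}
\qquad F(t,z)=\sum_{k\in S}\theta^ke_k(z)-\tfrac12\theta^2v_0 .$$

In $\mathcal M_\sigma$, the confounder $z$ is uniform and

$$\begin{aligned}
p(t,n\mid z)&=1+\sum_{k\ge1}\alpha_k\,a_k\,e_k(z),\\
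p(w\mid z)&=1+\sum_{k\ge1}\beta_k\,e_k(w)\,e_k(z),\\
p(w,y\mid t,n,z)&=p(w\mid z)+\sigma F(t,z)\,e_1(y).
\end{aligned}$$

*Step 1: these are SCMs with the stated graph.* We have $|e_k|\le\sqrt2$ and $\sum_k\theta^k=1/9$. Hence the two series above and the term $Fe_1(y)$ are each smaller than $1/4$ in absolute value. All three expressions therefore lie in $[1/2,3/2]$ and integrate to one, and the second is the $w$-marginal of the third. They are smooth because their coefficients decay geometrically.

The joint density factorizes along the graph, with the factor $p(w\mid z)$ above and

$$\begin{aligned}
p(n\mid z)&=1+\sum_{k\ge1}e_k(n)\big(\alpha_{k+1}e_{k+1}(z)-\theta^2\alpha_ke_k(z)\big),\\
p(t\mid n,z)&=1+\alpha_1e_1(t)e_1(z)/p(n\mid z),\\
p(y\mid t,w,z)&=1+\sigma F(t,z)e_1(y)/p(w\mid z).
\end{aligned}$$

Every edge is an actual dependence. The series for $p(n\mid z)$ and $p(w\mid z)$ depend on both of their arguments, which gives $z\to n$ and $z\to w$. Through the denominators, it also gives $n\to t$ and $w\to y$. The functions $e_1(z)$ and $F(\frac12,z)$ change sign, which gives $z\to t$ and $z\to y$. Finally, $F$ depends on $t$.

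Generate each variable by applying its conditional quantile function to an independent uniform noise. The factors are smooth and positive, so for each $z$ this is a smooth triangular diffeomorphism of $(0,1)^4$.

*Step 2: the observational laws agree.* Integrating over $z$, and using orthonormality and $\alpha_k\beta_k=\theta^{3k}$, we get

$$p_\sigma(t,n,w,y)=1+\sum_{k\ge1}\theta^{3k}a_ke_k(w)+\sigma e_1(y)\Big(\sum_{k\in S}\theta^{2k}a_k-\tfrac12\theta^2v_0\Big).$$

By (5), the last term equals $\frac12e_1(y)\sum_{k\ge1}(-1)^{k+1}\theta^{2k}a_k$ for both values of $\sigma$.

*Step 3: all the assumptions hold.* Assumptions i)–iii) follow from the graph, since $z$ is a root that blocks every backdoor path. Assumptions vi) and vii) hold because the densities are bounded above and away from zero.

We prove completeness for every integrable $g$, which covers any of the usual choices of reference measure. Put $g_0=\int g$ and $g_k=\int ge_k$. Recall that $g_k\to0$ by the Riemann–Lebesgue lemma, and that $g=0$ almost everywhere if all its coefficients vanish.

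Since $p(w)=1$,

$$\mathbb E[g(z)\mid w]=g_0+\sum_{k\ge1}\beta_kg_ke_k(w),$$

and this vanishes only if $g=0$. So $z$ is complete given $w$.

Since $p(t,n)=1$,

$$\mathbb E[g(z)\mid t,n]=g_0+\alpha_1g_1e_1(t)+\sum_{k\ge1}\big(\alpha_{k+1}g_{k+1}-\theta^2\alpha_kg_k\big)e_k(n).$$

Fix any $t$, and suppose that this vanishes for almost all $n$. Then every coefficient of $e_k(n)$ is zero, so $\alpha_kg_k=C\theta^{2k}$ for some constant $C$ and all $k\ge1$. For the infinitely many $k\notin S$, this says that $g_k=C$, which forces $C=0$. Hence $g_k=0$ for all $k\ge1$, and the constant term gives $g_0=0$. So $z$ is complete given $n$ for every $t$.

*Step 4: the interventional laws differ.* By iii),

$$p_\sigma(y\mid\mathrm{do}(t))=1+\sigma e_1(y)\int_0^1F(t,z)\,dz=1-\sigma\theta^2\cos(\pi t)\cos(\pi y).\qquad∎$$

**Remarks.** The interventional means are $\frac12+2\sigma\theta^2\pi^{-2}\cos(\pi t)$. The average effects between any two distinct treatment values thus have opposite signs in the two models.

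Applying the Gaussian quantile function to every variable and noise preserves properties 1–3 and the disagreement. It produces real-valued models with a standard Gaussian confounder and standard Gaussian noises, which is the form of a DeCaFlow decoder of unrestricted capacity.

Finally, the example shows that (4) cannot in general be extended beyond bridged functions. Put $\varphi_1=\int\varphi e_1$. A bridge for $\varphi$ in $\mathcal M_\sigma$ would need coefficients $h_k=\sigma\varphi_1\theta^{-k}$ for all $k\in S$. So $\varphi$ is bridged exactly when $\varphi_1=0$, in which case a constant $h$ works. The two interventional means of $\varphi$ differ by $\theta^2e_1(t)\varphi_1$. For $t\ne\frac12$, the models therefore agree on the bridged functions and on no other bounded function.
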